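\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Total variation approximation of the joint eigenvalue density of a strongly singular beta-Wishart matrix with arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The joint density of the nonzero eigenvalues of a singular beta-Wishart matrix contains a heterogeneous hypergeometric function with two matrix arguments. This paper replaces that function by an explicit product. Let $n$ be the sample size and let $r=\tr\Sigma^2/\|\Sigma\|^2$ be the effective dimension of the covariance matrix. Assume that $n\le\eps_0r$, where $\eps_0$ is a small absolute constant. In the real, complex and quaternion cases, the joint distribution is then within $C\sqrt n/r^{3/2}$ in total variation of a density with one factor for each eigenvalue and one for each pair. The constant $C$ is absolute, and $n$ may be proportional to the dimension. An ordinary beta-ensemble has error at most $Cn/r$, and this simpler approximation can fail when $n/r$ does not tend to zero. Determinant and Pfaffian approximations follow for the distribution of the largest eigenvalue.
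\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}
James~\cite{James} expressed the joint density of the eigenvalues of a Wishart matrix by a hypergeometric function with two matrix arguments. The matrix is singular when the sample size $n$ is smaller than the dimension $m$. This case was studied by Uhlig~\cite{Uhlig} and Srivastava~\cite{Srivastava} for real matrices and by Ratnarajah and Vaillancourt~\cite{RV} for complex matrices. Shimizu and Hashiguchi~\cite{SH} treated the real, complex and quaternion cases ($\beta=1,2,4$) together. They showed that the density of the nonzero eigenvalues $\ell_1>\dots>\ell_n$ is proportional to
\begin{align}\label{eq:exact}
\prod_{j=1}^n\ell_j^{\beta(m-n+1)/2-1}\prod_{j<k}(\ell_j-\ell_k)^\beta\;{}_0F_0^{(\beta;m,n)}\Bigl(-\frac\beta2\Sigma^{-1},L\Bigr),\qquad L=\mathrm{diag}(\ell_1,\dots,\ell_n).
\end{align}
The heterogeneous hypergeometric function in \eqref{eq:exact} is a series of Jack polynomials, or equivalently an integral over the Stiefel manifold. Such series are expensive to evaluate even for small $m$. The approximation of this function, and of the distribution of $\ell_1$, was left open in \cite{SH}.

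Several kinds of approximation are known. For matrices of fixed size, there are the saddlepoint method of Daniels~\cite{Daniels} and the Laplace approximations of Butler and Wood~\cite{BW}. For large matrices, the leading term of the logarithm of the integral was found by Guionnet and Zeitouni~\cite{GZ} for full rank, and by Guionnet and Ma\"ida~\cite{GM}, Collins and \'Sniady~\cite{CS} and Husson and Ko~\cite{HK} for small rank. A leading term does not determine the distribution in total variation. Onatski et al.~\cite{OMH} obtained the required precision when $\Sigma$ is a finite-rank perturbation of $I_m$. Guionnet and Novak~\cite{GN} and Figalli and Guionnet~\cite{FG} obtained it for unitary and orthogonal integrals with a small coupling constant. Their terms are defined recursively, and a small coupling in \eqref{eq:exact} requires $\Sigma$ to be nearly scalar.

Approximations in total variation have been studied for the $n\times n$ Gram matrix. For $\Sigma=I_m$, Jiang and Li~\cite{JL} and Bubeck et al.~\cite{BDER} showed that it is nearly Gaussian when $n^3/m\to0$. Brennan et al.~\cite{BBH} found the corresponding threshold for the off-diagonal entries under a general $\Sigma$. Ch\'etelat and Wells~\cite{CW} gave approximating densities for $n\le m^\gamma$ with any fixed $\gamma<1$, again for $\Sigma=I_m$. We know of no earlier approximation of \eqref{eq:exact} in total variation that holds for a general $\Sigma$ beyond the Gaussian range.

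In this paper, we give such an approximation in closed form. Scale $\Sigma$ so that $\|\Sigma\|=1$, and put $r=\tr\Sigma^2$ and $x_j=(\ell_j-\tr\Sigma)/r$. We assume only that $\beta\in\{1,2,4\}$ and $n\le\eps_0r$ for a small absolute constant $\eps_0$, and we call this the strongly singular case. We prove that the distribution of $(x_1,\dots,x_n)$ is within $C\sqrt n/r^{3/2}$ in total variation of the density proportional to
\begin{align}\label{eq:main}
\prod_{j<k}(x_j-x_k)^{\beta/2}\{\omega(x_j)-\omega(x_k)\}^{\beta/2}\prod_{j=1}^nw(x_j)
\end{align}
on a fixed interval. Here $\omega$ is the solution of one linear equation, and $w$ is given explicitly in terms of $\omega$. The dimension and the condition number of $\Sigma$ do not enter the bound. If $r$ is of order $m$, the error is $O(1/m)$ for all sample sizes from $1$ up to a small fixed fraction of $m$. For $\beta=2$, \eqref{eq:main} is a biorthogonal ensemble in the sense of Borodin~\cite{Borodin}.

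In Section~\ref{sec:2}, we define $\omega$ and $w$ and prove three identities for them. In Section~\ref{sec:3}, we bound high derivatives of the density of the Gram matrix and derive a loop equation for them. The bounds come from unbiased estimators built from products over distinct indices, a device used for spectral moments by Kong and Valiant~\cite{KV}. Loop equations are the main tool of \cite{GN,FG}, where they are written on the group. Ours is written for the Laplace transform, and its leading part is Voiculescu's operator for the $R$-transform~\cite{Voiculescu}. In Section~\ref{sec:4}, we solve this equation to second order and prove the main theorem. In Section~\ref{sec:5}, we discuss the approximation by a beta-ensemble and the largest eigenvalue.

\section{Generalized saddlepoint $\omega$}\label{sec:2}
Let $\mathbb F_\beta=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, and let $S^\beta(n)$ be the space of $n\times n$ Hermitian matrices over $\mathbb F_\beta$. We write $\tr$ for the real part of the trace and $\|\cdot\|$ for the operator norm. Let $X\sim\mathcal N^\beta_{m,n}(O,\Sigma\otimes I_n)$ and $W=XX^*\sim\mathcal W_m^\beta(n,\Sigma)$, so that $\E W=n\Sigma$. The matrix $\Sigma$ is positive semi-definite and is scaled so that $\|\Sigma\|=1$. Its positive eigenvalues are denoted by $\lambda_i$. We put
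\begin{align*}
r=\sum_i\lambda_i^2,\qquad \eps=\frac nr,\qquad \alpha=\frac2\beta-1,\qquad \rho=\frac1{200},\qquad a=\frac\rho8 .
\end{align*}
Throughout the paper we assume that $\eps\le\eps_0$, where the absolute constant $\eps_0>0$ is decreased finitely many times. In particular, $r\ge1/\eps_0$ is large, and $W$ has exactly $n$ nonzero eigenvalues. The constants $C$ and $c$, and those implied by $O(\cdot)$, are absolute.

Define
\begin{align*}
R(\tau)=\frac1r\sum_i\frac{\lambda_i^2\tau}{1-\lambda_i\tau}=\tau+\sum_{k\ge2}\kappa_k\tau^k,\qquad K(\tau)=\frac\eps\tau+R(\tau),
\end{align*}
where $0\le\kappa_k\le1$. The equation $K(\tau)=x$ is the Marchenko--Pastur equation after centering and scaling. The symbol $\oint$ includes the factor $1/(2\pi\mathrm i)$, and the contour is $|\tau|=\rho$ unless another one is indicated. For a Laurent series on this circle, $[\cdot]_+$ is the sum of the terms with nonnegative powers and $[\cdot]_-$ is the sum of the others.

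We have $|R(\tau)-\tau|\le|\tau|/9$ for $|\tau|\le1/10$. Hence the inverse function $R^{-1}$ is defined for $|x|\le1/20$, and $|(R^{-1})'-1|\le1/5$ there. For such $x$, we apply Rouch\'e's theorem to $\tau(K-x)=\eps+\tau(R-x)$. It shows that $K(\tau)=x$ has exactly two roots $\tau_\pm(x)$ in $|\tau|\le1/10$, both of modulus less than $0.07$. Their sum $v$ and product $q$ are analytic, and
\begin{align}\label{eq:factor}
\tau\{K(\tau)-x\}=\{\tau^2-v(x)\tau+q(x)\}U_x(\tau),
\end{align}
where $U_x$ and $1/U_x$ are jointly analytic and bounded by $C$ for $|\tau|\le1/10$. We have
\begin{align*}
v(x)=\oint_{|\tau|=1/10}\frac{\tau K'(\tau)}{K(\tau)-x}\,d\tau=R^{-1}(x)+O(\eps),\qquad q(x)=\frac{\eps}{U_x(0)} .
\end{align*}
The same theorem gives two further facts. If $|x|\le\rho/4$, then $|\tau_\pm(x)|<\rho/2$. If $|z|\ge4\rho$, then $K(\tau)=z$ has exactly one root $\tau_0(z)$ in $|\tau|\le3\rho$. It satisfies $|\tau_0(z)|\le C\eps/|z|$, and $\tau_0(z)\sim\eps/z$ as $z\to\infty$.

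\begin{lemma}\label{lem:omega}
There is a unique bounded analytic function $\omega$ on $|x|<1/20$ such that
\begin{align}\label{eq:omega}
[\omega(K(\tau))]_+=\tau .
\end{align}
It is real on the real axis, and $\omega=R^{-1}+O(\eps)$. The function $\Omega(\tau)=\omega(K(\tau))$ extends analytically from $|\tau|=\rho$ to $\rho/2<|\tau|<\infty$, where $\Omega(\tau)=\tau+O(\eps/|\tau|)$.
\end{lemma}
\begin{proof}
Let $\omega$ be any bounded analytic function on $|x|<1/20$. On $\rho/4\le|\tau|\le2\rho$, we have $\omega\circ K-\omega\circ R=O(\eps\|\omega\|_\infty)$, and $[\omega\circ R]_-=0$. Therefore $[\omega\circ K]_-=O(\eps\|\omega\|_\infty/|\tau|)$ for $|\tau|\ge\rho/2$, and the linear operator
\begin{align*}
\mathcal S\omega(x)=\oint_{|\tau|=1/10}\frac{[\omega\circ K]_-(\tau)K'(\tau)}{K(\tau)-x}\,d\tau
\end{align*}
has norm at most $C\eps$. Thus $\omega=v+\mathcal S\omega$ has a unique solution, which is real on the real axis and equals $v+O(\eps)$. It remains to show that this equation is equivalent to \eqref{eq:omega}.

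Let $g=[\omega\circ K]_+-\tau$ and $|x|\le\rho/4$. The contours for $v$ and $\mathcal S\omega$ can be moved to $|\tau|=\rho$. The image of this circle under $K$ winds once around $x$, so that $\omega(x)=\oint\omega(K)K'/(K-x)\,d\tau$. Hence
\begin{align*}
\omega(x)-v(x)-\mathcal S\omega(x)=\oint\frac{gK'}{K-x}\,d\tau=g(\tau_+)+g(\tau_-)-g(0).
\end{align*}
If $g=0$, the left side vanishes. Conversely, suppose that it vanishes, and take $x=K(\tau)$ with $|\tau|=\rho/8$. The other root is $\tau^*=q(x)/\tau=O(\eps)$. Then $|g(\tau)|=|g(0)-g(\tau^*)|\le C\eps\max_{|\tau|=\rho/8}|g|$, which forces $g=0$.
\end{proof}

The proof shows that $\omega$ can be computed by the iteration $\omega\mapsto v+\mathcal S\omega$. By Cauchy's estimate, $|\omega'-1|\le1/4$ and $|v'-1|\le1/4$ for $|x|\le1/40$. Consequently,
\begin{align*}
\Pi(x,y)=\log\frac{\omega(x)-\omega(y)}{x-y},\qquad
\psi_x(y)=\frac{\partial\Pi}{\partial x}(x,y)=\frac1{y-x}+\frac{\omega'(x)}{\omega(x)-\omega(y)}
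\end{align*}
are analytic and bounded by $C$ for $|x|\le1/50$ and $|y|\le1/40$.

The function $\tau^2K'=\tau^2R'-\eps$ has exactly two zeros $c_\pm=\pm\sqrt\eps+O(\eps)$ in $|\tau|\le1/10$, and they are real. Put $e_\pm=K(c_\pm)=\pm2\sqrt\eps+O(\eps)$ and
\begin{align*}
\chi(x)=\frac{\{\tau_+(x)-\tau_-(x)\}^2}{\{\omega(x)-\omega(e_+)\}\{\omega(x)-\omega(e_-)\}} .
\end{align*}
The numerator is $v^2-4q$. Both the numerator and the denominator vanish at $e_\pm$ and equal $(R^{-1})^2+O(\eps)$, so they have no other zeros in $|x|\le1/40$. Hence $\chi$ is analytic there, and $\chi=1+O(\eps)$ by the maximum principle. The weight in \eqref{eq:main} is defined for $-a\le x\le a$ by
\begin{align}\label{eq:w}
w(x)=\omega'(x)^{1/2}\chi(x)^{(2-\beta)/4}e^{-\beta\Phi(x)/2},\qquad
\Phi(x)=\sum_i\Bigl[\log\{\Omega(1/\lambda_i)-\omega(x)\}+\frac{\Omega'(1/\lambda_i)}{\lambda_i\{\Omega(1/\lambda_i)-\omega(x)\}}\Bigr].
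\end{align}

Three more quantities appear in the proofs. Let $A(\tau)=2/\tau+K''(\tau)/K'(\tau)$. For $\psi$ analytic in $|y|<1/40$ and for $|x|\le\rho/4$, put
\begin{align*}
\mu(\psi)=r\oint_{|z|=4\rho}\psi(z)\tau_0(z)\,dz,\qquad
\nu(\psi)=\oint_{|z|=4\rho}\psi(z)\frac{A(\tau_0(z))}{2K'(\tau_0(z))}\,dz,\qquad
b(x)=-\oint\frac{U_x'(\tau)}{U_x(\tau)}\frac{d\tau}{K(\tau)-x}.
\end{align*}
The functionals $\mu$ and $\alpha\nu$ are the leading term and the mean correction of a linear spectral statistic; see Bai and Silverstein~\cite{BS}. Note that $|\mu(\psi)|\le Cn\|\psi\|_\infty$.

\begin{lemma}\label{lem:id}
For $|x|\le\rho/4$ and $l\ge1$, we have
\begin{align}
\oint\tau^{-l-1}\psi_x(K(\tau))\,d\tau&=\oint\frac{\tau^{-l-1}}{K(\tau)-x}\,d\tau,\label{eq:id1}\\
rv(x)+\mu(\psi_x)&=\Phi'(x),\label{eq:id2}\\
b(x)-\nu(\psi_x)&=\tfrac12\{\log(\chi\omega')\}'(x).\label{eq:id3}
\end{align}
\end{lemma}
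\begin{proof}
On $|\tau|=\rho$, we have $\psi_x(K)=1/(K-x)+B$, where $B(\tau)=\omega'(x)/\{\omega(x)-\Omega(\tau)\}$. By Lemma~\ref{lem:omega}, $B$ is analytic for $|\tau|\ge\rho$ and is $O(1/\tau)$ at infinity. This proves \eqref{eq:id1}.

Next, substitute $z=K(\tau)$ in $\mu$ and $\nu$. The new contour is a negatively oriented curve around $0$ on which $|\tau|\le C\eps$. Between this curve and $|\tau|=\rho$, we have $|K|\le4\rho$ by the maximum principle. The only poles of $A$ in $|\tau|\le\rho$ are $c_\pm$, with residue $1$. Hence
\begin{align*}
\mu(\psi)=-r\oint\psi(K)\,\tau K'\,d\tau,\qquad
\nu(\psi)=\frac{\psi(e_+)+\psi(e_-)}2-\frac12\oint\psi(K)A\,d\tau .
\end{align*}
It follows that $rv+\mu(\psi_x)=-\oint B\,r\tau K'\,d\tau$. Since $r\tau K'=-n/\tau+\sum_i\tau/(\tau-1/\lambda_i)^2$, moving the contour to infinity gives $\sum_i(\tau B)'(1/\lambda_i)$, which is $\Phi'(x)$. This proves \eqref{eq:id2}.

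For \eqref{eq:id3}, we may assume that $x\ne e_\pm$. Put $Z=\sum_\pm A(\tau_\pm)/K'(\tau_\pm)$. From \eqref{eq:factor},
\begin{align*}
\frac{U_x'}{U_x}(\tau_\pm)=\frac{A(\tau_\pm)}2\mp\frac1{\tau_+-\tau_-} .
\end{align*}
Together with $\tau_\pm'(x)=1/K'(\tau_\pm)$, the residue theorem gives
\begin{align*}
b(x)=-\frac Z2+\frac{\tau_+'-\tau_-'}{\tau_+-\tau_-},\qquad
\oint\frac{A}{K-x}\,d\tau=Z+\sum_\pm\frac1{e_\pm-x}.
\end{align*}
Since $\Omega'=\omega'(K)K'$, we have $A=2/\tau+\Omega''/\Omega'-(\omega''/\omega')(K)K'$. The first two terms contribute nothing to $\oint BA\,d\tau$, as is seen by moving the contour to infinity. In the third term we substitute $y=K(\tau)$ and take the residue at $y=x$. This gives $\oint BA\,d\tau=\omega''(x)/\omega'(x)$. Therefore
\begin{align*}
\nu(\psi_x)=\frac12\sum_\pm\frac{\omega'(x)}{\omega(x)-\omega(e_\pm)}-\frac Z2-\frac{\omega''(x)}{2\omega'(x)},
\end{align*}
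and subtraction from $b(x)$ gives \eqref{eq:id3}.
\end{proof}

\section{Loop equation for a singular beta-Wishart matrix}\label{sec:3}
The nonzero eigenvalues of $W$ are the eigenvalues of $X^*X$. This matrix has the distribution of $\sum_i\lambda_ig_ig_i^*$, where the $g_i\in\mathbb F_\beta^n$ are independent with density proportional to $e^{-\beta|g|^2/2}$. Let $\xi_i=g_ig_i^*-I_n$. Then the variables $(\ell_j-\tr\Sigma)/r$ are distributed as the eigenvalues of $H_0=r^{-1}\sum_i\lambda_i\xi_i$.

We first add a very small Gaussian matrix. Let $M\in S^\beta(n)$ be independent of the $g_i$, with density proportional to $e^{-\beta\tr M^2/4}$, and put
\begin{align*}
\delta=r^{-10},\qquad d=\lceil5\log_2r\rceil,\qquad H=H_0+\sqrt{\delta/r}\,M .
\end{align*}
We write $M=(M_1+\dots+M_{2d})/\sqrt{2d}$, where the $M_k$ are independent copies of $M$. The following lemma is proved in the appendix.

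\begin{lemma}\label{lem:smooth}
We have $\TV(H,H_0)\le Cr^{-3}$ and $\Pr(\|H\|\ge a)\le Cr^{-3}$.
\end{lemma}

For $T\in S^\beta(n)$ near $O$, let $\E_T$ be the expectation under the distribution tilted by $e_T=\exp\{\beta r\tr(TH)/2\}$. The $g_i$ and $M_k$ remain independent, and
\begin{align}\label{eq:tilt}
\E_T\xi_i=u_i(T):=\lambda_iT(I_n-\lambda_iT)^{-1},\qquad \E_TM_k=\sqrt{\delta r/(2d)}\;T,\qquad \E_TH=R(T)+\delta T .
\end{align}
We say that a random $n\times n$ matrix $Y$ with finite moments \emph{represents} a function $\Psi(T)$ if $\E_TY=\Psi(T)$ for all $T$ near $O$. In this case $\E(Y\mid H)$ also represents $\Psi$. By the uniqueness of Laplace transforms, it is the only function of $H$ that does so. We denote it by $Y_\Psi$. With the norm $\|Y\|_2^2=n^{-1}\E\tr YY^*$, we have $\|Y_\Psi\|_2\le\|Y\|_2$. Thus $Y_\Psi$ can be bounded by choosing a convenient $Y$.

A \emph{word} of length $l\ge1$ is a multilinear map of the form
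\begin{align*}
\Xi(A_1,\dots,A_l)=A_1\cdots A_{l_0}\,\tr(A_{l_0+1}\cdots A_{l_1})\,\tr(A_{l_1+1}\cdots A_l),\qquad 0\le l_0\le l_1\le l,
\end{align*}
in which a trace with no factors is omitted. All the matrices $\xi_i$ and $M_k$ are centered and have the same covariance, because $\tr(B\xi_i)$ and $\tr(BM_k)$ both have variance $(2/\beta)\tr B^2$ for $B\in S^\beta(n)$.

\begin{lemma}\label{lem:word}
Let $\eta_t$ be finitely many independent centered matrices in $S^\beta(n)$ with the covariance of $M$. Let $\Xi$ be a word of length $l$, and let $c_{\mathbf t}$ be real numbers indexed by $l$-tuples $\mathbf t$ of distinct indices. Then
\begin{align*}
\Bigl\|\sum_{\mathbf t}c_{\mathbf t}\,\Xi(\eta_{t_1},\dots,\eta_{t_l})\Bigr\|_2^2\le(2l)^2(\beta n+2l)^l\sum_{\mathbf t}c_{\mathbf t}^2 .
\end{align*}
\end{lemma}
\begin{proof}
The left side depends only on the covariance, so we may take the $\eta_t$ to be copies of $M$. Regard them as real symmetric matrices of order $N=\beta n$. This multiplies traces by $\beta$ and preserves $\|\cdot\|_2$. Each $\eta_t$ is then an orthogonal projection, and hence a conditional expectation, of a real symmetric Gaussian matrix $\eta$ with $\E\eta_{ij}\eta_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$. By multilinearity and Jensen's inequality, it suffices to treat independent copies of $\eta$.

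The inner product of the words for $\mathbf t$ and $\mathbf t'$ vanishes unless $\mathbf t'$ is obtained from $\mathbf t$ by a permutation $\pi$. It then equals a number $\gamma_\pi=\gamma_{\pi^{-1}}\ge0$. Thus the left side is at most $\sum_\pi\gamma_\pi\sum_{\mathbf t}c_{\mathbf t}^2$.

To bound $\sum_\pi\gamma_\pi$, consider the $2l$ index positions of the matrices in a word, together with the row and column positions of its value. The word defines a perfect matching $\mathfrak a$ of these $2l+2$ positions, which joins positions that carry the same index. Choose $\pi$, and choose one of the two covariance terms for each of the $l$ matrices. This choice carries the matching of the second word to a matching $\mathfrak b$ of the positions of the first. It contributes $N^{o(\mathfrak a,\mathfrak b)}$ to $N\sum_\pi\gamma_\pi$, where $o(\mathfrak a,\mathfrak b)$ is the number of cycles of $\mathfrak a\cup\mathfrak b$.

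The choice can be recovered from $\mathfrak b$ and the image of the first position of each trace. Indeed, one follows $\mathfrak b$ from the row position along the matrix product, and from these images around the traces. Hence each $\mathfrak b$ occurs at most $(2l)^2$ times. Finally, $\sum_{\mathfrak b}N^{o(\mathfrak a,\mathfrak b)}=N(N+2)\cdots(N+2l)$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $\Psi(T)=\Xi(T,\dots,T)$, where $\Xi$ is a word of length $p\le2d$, and fix an index $i_0$. Then $\Psi$ is represented by a matrix $Y$ that does not involve $g_{i_0}$ and satisfies
\begin{align*}
\|Y\|_2\le\{C(n+p)/r\}^{p/2}.
\end{align*}
\end{lemma}
\begin{proof}
Let $N_0=\lfloor c_0r\rfloor$, where $c_0$ is a small absolute constant chosen before $\eps_0$. Draw distinct indices $t_1,\dots,t_{N_0}$ different from $i_0$, one at a time, with probabilities proportional to $\lambda_t^2$. The remaining total weight is always at least $r/2$. Hence the probability $P(\mathbf t)$ of an initial segment $\mathbf t=(t_1,\dots,t_l)$ satisfies
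\begin{align}\label{eq:prob}
P(\mathbf t)\le(2/r)^l\lambda_{\mathbf t}^2,\qquad \lambda_{\mathbf t}=\lambda_{t_1}\cdots\lambda_{t_l}.
\end{align}

We use the identity $T=\lambda_t^{-1}u_t(T)-u_t(T)T$. Apply it with $t=t_1$ to the leftmost factor $T$ in $\Psi$. In each resulting term, apply it with $t=t_2$ to the leftmost remaining factor $T$, and so on. A term is finished when no factor $T$ remains or when $N_0$ steps have been made. At most $2^l$ terms are finished after $l$ steps, where $p\le l\le N_0$. Each of them is a word evaluated at $(u_{t_1}(T),\dots,u_{t_l}(T),T,\dots,T)$, with a coefficient of modulus at most $\lambda_{\mathbf t}^{-1}$. The word itself does not depend on $\mathbf t$. Factors $T$ remain only if $l=N_0$, and there are at most $p$ of them.

Average this expansion over the indices. Then replace each $u_t(T)$ by $\xi_t$, and replace the $k$th remaining factor $T$ by $\sqrt{2d/(\delta r)}\,M_k$. By \eqref{eq:tilt} and independence, the resulting matrix $Y$ represents $\Psi$. From \eqref{eq:prob}, $\sum_{\mathbf t}P(\mathbf t)^2\lambda_{\mathbf t}^{-2}\le(2/r)^l$. By Lemma~\ref{lem:word}, the terms with no remaining factor $T$ have total norm at most
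\begin{align*}
\sum_{l=p}^{N_0}2^l\,(2l)\Bigl\{\frac{2(\beta n+2l)}r\Bigr\}^{l/2}\le\sum_{l=p}^{N_0}\Bigl\{\frac{C(n+l)}r\Bigr\}^{l/2}\le2\Bigl\{\frac{C(n+p)}r\Bigr\}^{p/2}.
\end{align*}
In the last step, the ratio of consecutive terms is at most $\{eC(n+N_0)/r\}^{1/2}\le1/2$. The other terms have total norm at most
\begin{align*}
2^{N_0}\,2(N_0+p)(\beta n+2N_0+2p)^{(N_0+p)/2}\Bigl(\frac2r\Bigr)^{N_0/2}\Bigl(\frac{2d}{\delta r}\Bigr)^{p/2}\le2^{-N_0}r^{Cp}\le r^{-p},
\end{align*}
because $p=O(\log r)$ and $r$ is large.
\end{proof}

We now introduce a notation for series of such functions. Let $\mathcal A_k$ be the space of complex power series in $\tau,s_1,s_2,\dots$ of degree at most $k$ in the variables $s_l$, where $k\le2$. A monomial stands for the function of $T$ obtained by putting $\tau=T$ and $s_l=\tr T^l$. Its weight is its degree in $T$. Let $|\Psi|_t$ be the sum of the moduli of the coefficients of $\Psi$, each multiplied by $t^{\text{weight}}$. We put $s(\tau)=\sum_{l\ge1}s_l\tau^{-l-1}$. Operations in $\tau$ are performed on each coefficient of the $s_l$ separately, and $\Psi(0)$ means the value at $\tau=0$.

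From here to the end of the proof of Theorem~\ref{th:main}, $x_1>\dots>x_n$ denote the eigenvalues of $H$. For a monomial $\Psi$ of weight at most $d$, let $\langle\Psi\rangle_j$ be the real part of the $j$th diagonal entry of $Y_\Psi$ in an orthonormal eigenbasis of $H$. For a monomial of larger weight, put $\langle\Psi\rangle_j=0$. Extend the definition to series by linearity. If $\Psi$ does not contain $\tau$, then $Y_\Psi$ is scalar and we omit the index $j$. Taking the trace of a representing matrix gives
\begin{align}\label{eq:trace}
\sum_{j=1}^n\langle\Psi\rangle_j=\Bigl\langle n\Psi(0)+\oint s\,\Psi\,d\tau\Bigr\rangle,\qquad\Psi\in\mathcal A_1 .
\end{align}

Let $\mathcal B$ be the event $\|H\|<a$. We write $y_j=O_2(\eta)$ if $\E(1_{\mathcal B}\,n^{-1}\sum_j|y_j|^2)\le C\eta^2$. Lemma~\ref{lem:apriori} bounds a monomial of weight $1\le p\le2d$ by $\min(1,C\sqrt\eps)(\rho/4)^p$. Hence, for $\Psi\in\mathcal A_2$,
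\begin{align}\label{eq:bound}
\langle\Psi\rangle_j=O_2(|\Psi|_{\rho/4}),\qquad\text{and}\qquad \langle\Psi\rangle_j=O_2(\sqrt\eps\,|\Psi|_{\rho/4})\ \text{ if $\Psi$ has no constant term}.
\end{align}
Suppose that $y_j(x)$ is analytic in $|x|\le\rho/4$ and is $O_2(\eta)$ uniformly in $x$. Since $|x_j|<\rho/8$ on $\mathcal B$, Cauchy's formula shows that $y_j(x_j)=O_2(\eta)$. We use this substitution without further comment.

Define the operators
\begin{align*}
J\Psi=[K\Psi]_+,\qquad
D\Psi=[s\Psi]_++\alpha\frac{\partial\Psi}{\partial\tau}+\frac2\beta\sum_{l\ge1}l\,\tau^{l-1}\frac{\partial\Psi}{\partial s_l}.
\end{align*}
The operator $D$ maps $\mathcal A_k$ to $\mathcal A_{k+1}$ for $k=0,1$. It maps a monomial of weight $p$ to monomials of weight $p-1$ whose coefficients have total modulus at most $Cp$. Thus $|D\Psi|_{t/2}\le C|\Psi|_t$ for $\rho/2\le t\le2\rho$.

\begin{lemma}\label{lem:loop}
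For $\Psi\in\mathcal A_1$, we have
\begin{align}\label{eq:loop}
x_j\langle\Psi\rangle_j=\langle J\Psi\rangle_j+r^{-1}\langle D\Psi\rangle_j+O_2(r^{-3}|\Psi|_{\rho/2}).
\end{align}
\end{lemma}
\begin{proof}
First let $\Psi$ be a monomial of weight at most $d$. Let $\{E_e\}$ be an orthonormal basis of $S^\beta(n)$ for the inner product $\tr(AB)$. Differentiate $\E(Y_\Psi e_T)=\Psi(T)\E e_T$ in the direction $E_e$, multiply by $E_e$ on the left, and sum over $e$. By \eqref{eq:tilt}, $HY_\Psi$ represents
\begin{align*}
\{R(T)+\delta T\}\Psi(T)+\frac2{\beta r}\sum_eE_e\,\partial_e\Psi(T).
\end{align*}
For $B\in S^\beta(n)$, we have
\begin{align*}
\sum_eE_eBE_e=\frac\beta2(\tr B)I_n+\Bigl(1-\frac\beta2\Bigr)B,\qquad \sum_eE_e\tr(BE_e)=B .
\end{align*}
Using these identities and $\tr I_n=\eps r$, we see that $HY_\Psi$ represents $J\Psi+r^{-1}D\Psi+\delta\tau\Psi$.

It remains to estimate the effect of truncation for a general $\Psi$. Let $\Psi_d$ be the part of $\Psi$ of weight at most $d$. Write
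\begin{align*}
R(T)=R_d(T)+r^{-1}\sum_i\lambda_i^{d+1}u_i(T)T^d,
\end{align*}
where $R_d$ is the Taylor polynomial of degree $d$. The error in \eqref{eq:loop} consists of four terms.
\begin{itemize}
\item[(i)] The term $\delta\tau\Psi_d$ contributes at most $\delta|\Psi|_{\rho/2}$.
\item[(ii)] The monomials of $R_d\Psi_d$ with weight in $(d,2d]$ contribute at most $C2^{-d}|\Psi|_{\rho/2}$, by Lemma~\ref{lem:apriori}.
\item[(iii)] The monomials of $\Psi$ of weight $d+1$ enter the right side of \eqref{eq:loop} but not the left. They contribute at most $Cd\,2^{-d}|\Psi|_{\rho/2}$.
\item[(iv)] The function $u_i(T)T^d\Psi_d(T)$ is represented by $\xi_iY$, where $Y$ represents $T^d\Psi_d$ and does not involve $g_i$. We have $\E\xi_i^2=(n+\alpha)I_n$ and $r^{-1}\sum_i\lambda_i^{d+1}\le1$. So these terms contribute at most $C\sqrt n\,2^{-d}|\Psi|_{\rho/2}$.
\end{itemize}
Since $2^{-d}\le r^{-5}$, each term has the required size.
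\end{proof}

\section{Joint density of the eigenvalues of a singular beta-Wishart matrix}\label{sec:4}
The matrix $H$ has a smooth positive density on $S^\beta(n)$. It is invariant under unitary conjugation, so it is a function $F(x_1,\dots,x_n)$ of the eigenvalues. The eigenvalues have density proportional to $F\prod_{j<k}(x_j-x_k)^\beta$. The function $T$ is represented by $(\delta r)^{-1/2}M$. Differentiating the convolution of $H_0$ with the Gaussian matrix gives $Y_\tau=-\{2/(\beta r)\}\nabla\log F$, that is,
\begin{align}\label{eq:score}
\frac{\partial\log F}{\partial x_j}=-\frac{\beta r}2\langle\tau\rangle_j .
\end{align}
The next two lemmas evaluate the right side. We put
\begin{align*}
\sigma_x=\oint\frac{s(\tau)}{K(\tau)-x}\,d\tau,\qquad |x|\le\rho/4 .
\end{align*}
This series is linear in the $s_l$, has no constant term, and satisfies $|\sigma_x|_{\rho/4}\le C$.

\begin{lemma}\label{lem:score}
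We have
\begin{align*}
\langle\tau\rangle_j=v(x_j)-r^{-1}\{\langle\sigma_{x_j}\rangle+\alpha b(x_j)\}+O_2(r^{-2}).
\end{align*}
\end{lemma}
\begin{proof}
For $|x|\le\rho/4$, let $h_x=1/U_x$ and $\varphi_x=\tau/(\tau^2-v\tau+q)$. By \eqref{eq:factor}, $(K-x)h_x=1/\varphi_x=\tau-v+q/\tau$. Hence $(J-x)h_x=\tau-v(x)$. We apply Lemma~\ref{lem:loop} to $h_x$ and substitute $x=x_j$. This gives
\begin{align}\label{eq:step1}
\langle\tau\rangle_j=v(x_j)-r^{-1}\langle Dh_{x_j}\rangle_j+O_2(r^{-3}).
\end{align}

Next let $k_x=h_x[\varphi_xDh_x]_+\in\mathcal A_1$. The poles of $\varphi_x$ lie in $|\tau|<\rho/2$ and $|h_x|_{2\rho}\le C$, so that $|k_x|_\rho\le C$. We have
\begin{align*}
(K-x)k_x=Dh_x-\Bigl(\tau-v+\frac q\tau\Bigr)[\varphi_xDh_x]_-,\qquad\text{and so}\qquad
(J-x)k_x=Dh_x-\oint\varphi_xDh_x\,d\tau .
\end{align*}
In the last integral $Dh_x=[sh_x]_++\alpha h_x'$. The term $\varphi_x[sh_x]_-$ is analytic for $|\tau|\ge\rho$ and is $O(\tau^{-2})$, so $[sh_x]_+$ may be replaced by $sh_x$. Since $\varphi_xh_x=1/(K-x)$, the integral equals $\sigma_x+\alpha b(x)$. Lemma~\ref{lem:loop} for $k_x$, together with \eqref{eq:bound} for $Dk_x$, now gives
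\begin{align*}
\langle Dh_{x_j}\rangle_j=\langle\sigma_{x_j}\rangle+\alpha b(x_j)+O_2(r^{-1}).
\end{align*}
Substitution into \eqref{eq:step1} completes the proof.
\end{proof}

\begin{lemma}\label{lem:linear}
If $\psi$ is analytic and bounded by $C$ in $|y|<1/40$, then
\begin{align*}
\sum_{k=1}^n\psi(x_k)=\mu(\psi)+\Bigl\langle\oint s(\tau)\psi(K(\tau))\,d\tau\Bigr\rangle+\alpha\nu(\psi)+O_2(r^{-1}).
\end{align*}
\end{lemma}
\begin{proof}
Let $|z|=4\rho$ and $\tau_0=\tau_0(z)$. The operator $J$ has norm at most $3\rho$ for $|\cdot|_\rho$ and for $|\cdot|_{2\rho}$. So $z-J$ has a bounded inverse for both norms. Put $h=(z-J)^{-1}1$ and $g=(z-J)^{-1}Dh$. Applying Lemma~\ref{lem:loop} to $h$ and to $g$, we have
\begin{align*}
\frac1{z-x_k}=\langle h\rangle_k+\frac1r\frac{\langle Dh\rangle_k}{z-x_k}+O_2(r^{-3})=\langle h\rangle_k+\frac1r\langle g\rangle_k+O_2(r^{-2}).
\end{align*}
We sum over $k$ by \eqref{eq:trace}. The term $r^{-1}\langle\oint sg\,d\tau\rangle$ is $O_2(r^{-1})$ by \eqref{eq:bound}, and $nr^{-2}\le r^{-1}$. Therefore
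\begin{align}\label{eq:resolvent}
\sum_k\frac1{z-x_k}=nh(0)+\Bigl\langle\oint sh\,d\tau+\eps g(0)\Bigr\rangle+O_2(r^{-1}).
\end{align}

The function $(1-\tau_0/\tau)/(z-K)$ is analytic in $|\tau|\le3\rho$ and is mapped to $1$ by $z-J$, so it equals $h$. In particular,
\begin{align*}
nh(0)=r\tau_0,\qquad \tau_0h'(\tau_0)=\frac{A(\tau_0)}{2K'(\tau_0)} .
\end{align*}
The equation for $g$ reads $(z-K)g+\eps g(0)/\tau=Dh$. At $\tau=\tau_0$, it gives
\begin{align*}
\eps g(0)=\tau_0(Dh)(\tau_0)=\oint\frac{\tau_0\,sh}{\tau-\tau_0}\,d\tau+\alpha\tau_0h'(\tau_0).
\end{align*}
Since $h\,\tau/(\tau-\tau_0)=1/(z-K)$, the right side of \eqref{eq:resolvent} is
\begin{align*}
r\tau_0+\Bigl\langle\oint\frac{s}{z-K}\,d\tau\Bigr\rangle+\alpha\frac{A(\tau_0)}{2K'(\tau_0)}+O_2(r^{-1}).
\end{align*}
We multiply by $\psi(z)$ and integrate over $|z|=4\rho$.
\end{proof}

Let $P_\Sigma$ be the distribution of $\{(\ell_j-\tr\Sigma)/r\}_{j=1}^n$, and let $\mathcal C=\{a>x_1>\dots>x_n>-a\}$. The following lemma converts an estimate of \eqref{eq:score} into an estimate in total variation.

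\begin{lemma}\label{lem:tv}
Let $\hat F$ be smooth and positive on $[-a,a]^n$, and suppose that the Hessian of $-\log\hat F$ is at least $(r/4)I_n$. Let $\hat Q$ be the distribution on $\mathcal C$ with density proportional to $\hat F\prod_{j<k}(x_j-x_k)^\beta$. If $\partial\log(F/\hat F)/\partial x_j=O_2(\eta)$, then
\begin{align*}
\TV(P_\Sigma,\hat Q)\le C(\eta\sqrt{n/r}+r^{-3}).
\end{align*}
\end{lemma}
\begin{proof}
We use the following known inequality. Let $Q$ be a probability measure with density $e^{-\mathcal U}$ on a convex open set, where the Hessian of $\mathcal U$ is at least $\kappa I_n$. Then every smooth bounded function $\phi$ satisfies
\begin{align*}
\int\Bigl|\phi-\int\phi\,dQ\Bigr|\,dQ\le C\kappa^{-1/2}\int|\nabla\phi|\,dQ .
\end{align*}
This follows from the Gaussian case by the contraction theorem of Caffarelli~\cite{Caffarelli}; see also Bakry and Ledoux~\cite{BL}.

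The product $\prod_{j<k}(x_j-x_k)^\beta$ is log-concave on $\mathcal C$, so the inequality holds for $\hat Q$ with $\kappa=r/4$. Let $\phi$ be the density on $\mathcal C$ of the eigenvalues of $H$ with respect to $\hat Q$. It is a constant multiple of $F/\hat F$. We have $\int\phi\,d\hat Q=\Pr(\mathcal B)$ and
\begin{align*}
\int|\nabla\phi|\,d\hat Q=\E\{1_{\mathcal B}|\nabla\log(F/\hat F)|\}\le C\eta\sqrt n .
\end{align*}
The result follows from Lemma~\ref{lem:smooth}.
\end{proof}

\begin{theorem}\label{th:main}
There are absolute constants $\eps_0>0$ and $C$ with the following property. Let $W\sim\mathcal W^\beta_m(n,\Sigma)$, where $\beta\in\{1,2,4\}$, $\|\Sigma\|=1$, $r=\tr\Sigma^2$ and $1\le n\le\eps_0r$. Let $\omega$ and $w$ be given by \eqref{eq:omega} and \eqref{eq:w}, and let $Q_\Sigma$ be the distribution on $\mathcal C$ with density proportional to
\begin{align*}
\prod_{j<k}(x_j-x_k)^{\beta/2}\{\omega(x_j)-\omega(x_k)\}^{\beta/2}\prod_{j=1}^nw(x_j).
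\end{align*}
Then
\begin{align*}
\TV(P_\Sigma,Q_\Sigma)\le C\frac{\sqrt n}{r^{3/2}} .
\end{align*}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:linear} to $\psi_x$, use \eqref{eq:id1}, and substitute $x=x_j$. This gives
\begin{align*}
\langle\sigma_{x_j}\rangle=\sum_{k=1}^n\psi_{x_j}(x_k)-\mu(\psi_{x_j})-\alpha\nu(\psi_{x_j})+O_2(r^{-1}).
\end{align*}
We insert this in Lemma~\ref{lem:score} and use \eqref{eq:score}, \eqref{eq:id2} and \eqref{eq:id3}. Since $\alpha\beta=2-\beta$, we obtain
\begin{align}\label{eq:final}
\frac{\partial\log F}{\partial x_j}=-\frac\beta2\Phi'(x_j)+\frac\beta2\sum_{k=1}^n\psi_{x_j}(x_k)+\frac{2-\beta}4\{\log(\chi\omega')\}'(x_j)+O_2(r^{-1}).
\end{align}
We have $\psi_x(x)=\omega''(x)/\{2\omega'(x)\}$. The term $k=j$ therefore raises the coefficient of $(\log\omega')'$ from $(2-\beta)/4$ to $1/2$. Hence the right side of \eqref{eq:final} is $\partial\log\hat F/\partial x_j+O_2(r^{-1})$, where
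\begin{align*}
\hat F=\prod_{j=1}^nw(x_j)\prod_{j<k}e^{\beta\Pi(x_j,x_k)/2}.
\end{align*}
The corresponding distribution $\hat Q$ is $Q_\Sigma$.

By \eqref{eq:id2}, $\Phi''=rv'+O(n)\ge3r/4-Cn$ on $[-a,a]$. The second derivatives of $\Pi$, $\log\omega'$ and $\log\chi$ are bounded by $C$, so the remaining terms of $\log\hat F$ have a Hessian of norm at most $Cn$. Thus the Hessian of $-\log\hat F$ is at least $(3r/8-Cn)I_n\ge(r/4)I_n$. Lemma~\ref{lem:tv} with $\eta=1/r$ completes the proof.
\end{proof}

Theorem~\ref{th:main} gives a product formula for the heterogeneous hypergeometric function, with a small relative error in mean.

\begin{corollary}\label{cor:F}
Under the conditions of Theorem~\ref{th:main}, suppose that $\Sigma>0$. Put $x_j=(\ell_j-\tr\Sigma)/r$ and
\begin{align*}
G(L)=\prod_{j=1}^n\ell_j^{\,1-\beta(m-n+1)/2}w(x_j)\prod_{j<k}\Bigl\{\frac{\omega(x_j)-\omega(x_k)}{x_j-x_k}\Bigr\}^{\beta/2}
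\end{align*}
if all $|x_j|<a$, and put $G(L)=0$ otherwise. There is a number $\gamma>0$, not depending on $L$, such that
\begin{align*}
\E\left|\frac{\gamma\,G(L)}{{}_0F_0^{(\beta;m,n)}(-\beta\Sigma^{-1}/2,L)}-1\right|\le C\frac{\sqrt n}{r^{3/2}},
\end{align*}
where $L$ is the diagonal matrix of the nonzero eigenvalues of $W$.
\end{corollary}
\begin{proof}
By \eqref{eq:exact}, the ratio is $dQ_\Sigma/dP_\Sigma$ for a suitable $\gamma$. The expectation is then $2\TV(P_\Sigma,Q_\Sigma)$.
\end{proof}

Two special cases explain the formula. First, put $\eps=0$ in the definitions. Then $\omega=R^{-1}$, $\Omega(\tau)=\tau$ and $\chi=1$, and $\hat F$ becomes the ordinary saddlepoint approximation to the density of $H_0$. Equation \eqref{eq:omega} is thus the correction of the saddlepoint equation that allows $n$ to be proportional to $r$.

Second, let $\Sigma=I_m$ and $y=1+x=\ell/m$. Then $\omega(x)=1/(1-\eps)-(1-\eps)/y$, the function $\chi$ is constant, and $\Phi=m(y-\log y)$ up to a constant. The density of $Q_\Sigma$ is proportional to
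\begin{align*}
\prod_{j<k}(y_j-y_k)^\beta\prod_{j=1}^ny_j^{\beta(m-n+1)/2-1}e^{-\beta my_j/2},
\end{align*}
which is the exact density restricted to $\mathcal C$.

\section{Beta-ensemble and the distribution of the largest eigenvalue}\label{sec:5}
When $n/r$ is small, the function $\omega$ is not needed. Define
\begin{align*}
\tilde w(x)=v'(x)^{(2-\beta)/4}\exp\Bigl\{-\frac{\beta r}2\int_0^xv(y)\,dy\Bigr\},
\end{align*}
and let $\tilde Q_\Sigma$ be the beta-ensemble on $\mathcal C$ with density proportional to $\prod_{j<k}(x_j-x_k)^\beta\prod_j\tilde w(x_j)$.

\begin{theorem}\label{th:gas}
Under the conditions of Theorem~\ref{th:main}, we have $\TV(P_\Sigma,\tilde Q_\Sigma)\le Cn/r$.
\end{theorem}
\begin{proof}
By \eqref{eq:bound}, $\langle\sigma_{x_j}\rangle=O_2(\sqrt\eps)$. The contour integrals for $b$ and $v$ show that these functions differ by $O(\eps)$ from their values at $\eps=0$. At $\eps=0$, we have $v=R^{-1}$ and $U_x(\tau)=\{R(\tau)-x\}/(\tau-v)$, so that
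\begin{align*}
b=-\frac{R''(v)}{2R'(v)^2}=\frac12(\log v')' .
\end{align*}
Hence $b=(\log v')'/2+O(\eps)$ on $[-a,a]$. From \eqref{eq:score}, Lemma~\ref{lem:score} and $1/r\le\eps$, we obtain
\begin{align*}
\frac{\partial\log F}{\partial x_j}=(\log\tilde w)'(x_j)+O_2(\sqrt\eps).
\end{align*}
Also $-(\log\tilde w)''\ge3r/8-C\ge r/4$. We apply Lemma~\ref{lem:tv} with $\eta=\sqrt\eps$.
\end{proof}

The next theorem shows that the condition $n/r\to0$ cannot be removed from this approximation, although Theorem~\ref{th:main} does not need it.

\begin{theorem}\label{th:sharp}
Let $\Sigma_0$ be a fixed covariance matrix with $\|\Sigma_0\|=1$ and at least two distinct positive eigenvalues, and let $\Sigma=\Sigma_0\otimes I_k$. There is $\eps_1>0$, depending on $\Sigma_0$, such that $\liminf\TV(P_\Sigma,\tilde Q_\Sigma)>0$ whenever $k,n\to\infty$ with $n/r=\eps\le\eps_1$ fixed.
\end{theorem}
\begin{proof}
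The function $K$ does not depend on $k$. Under $P_\Sigma$, the sum $\sum_jx_j$ is distributed as $r^{-1}\sum_i\lambda_i(|g_i|^2-n)$. It is asymptotically normal with variance $2\eps/\beta$.

Near the origin, $\tau_0=\{v-(v^2-4q)^{1/2}\}/2$ continues analytically to the complement of $[e_-,e_+]$. Since $\tau_0(z)\sim\eps/z$, the function $\tau_0/\eps$ is the Stieltjes transform of the probability density $(4q-v^2)^{1/2}/(2\pi\eps)$ on this interval. Its two boundary values add up to $v/\eps$. This is the equilibrium equation for the strictly convex potential $\eps^{-1}\int_0^xv$. Hence the equilibrium measure of $\tilde Q_\Sigma$ has support $[e_-,e_+]$, in the interior of $[-a,a]$.

We use the central limit theorem for beta-ensembles whose potential is analytic and strictly convex, with an analytic correction of order $1/n$; see Johansson~\cite{Johansson} and Borot and Guionnet~\cite{BG}. It states that $\sum_jx_j$, suitably centered, is asymptotically normal with variance $(2/\beta)(e_+-e_-)^2/16$. Expanding $K$ at $c_\pm$ gives
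\begin{align*}
e_\pm=\pm2\sqrt\eps+\kappa_2\eps\pm(\kappa_3-\kappa_2^2)\eps^{3/2}+O(\eps^2),\qquad
\frac{(e_+-e_-)^2}{16}=\eps+(\kappa_3-\kappa_2^2)\eps^2+O(\eps^{5/2}).
\end{align*}
The number $\kappa_3-\kappa_2^2$ is the variance of the $\lambda_i$ under the weights $\lambda_i^2/r$, so it is positive. The two limiting variances therefore differ when $\eps$ is small.
\end{proof}

Total variation bounds apply to all statistics of the eigenvalues at once. For the largest eigenvalue, they give formulas whose order depends only on $n$. For $-a<y\le a$, define
\begin{align*}
Z_1(y)&=\mathrm{Pf}\Bigl(\int_{-a}^y\!\int_{-a}^y\mathrm{sgn}(t-x)\,x^{j-1}t^{k-1}\tilde w(x)\tilde w(t)\,dx\,dt\Bigr)_{j,k=1}^n,\\
Z_2(y)&=\det\Bigl(\int_{-a}^yx^{j-1}\omega(x)^{k-1}w(x)\,dx\Bigr)_{j,k=1}^n,\\
Z_4(y)&=\mathrm{Pf}\Bigl((k-j)\int_{-a}^yx^{j+k-3}\tilde w(x)\,dx\Bigr)_{j,k=1}^{2n}.
\end{align*}
When $n$ is odd, the matrix in $Z_1$ is bordered skew-symmetrically by the integrals $\int_{-a}^yx^{j-1}\tilde w(x)\,dx$.

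\begin{corollary}\label{cor:max}
Under the conditions of Theorem~\ref{th:main}, we have
\begin{align*}
\sup_{-a<y\le a}\left|\Pr(\ell_1<\tr\Sigma+ry)-\frac{Z_\beta(y)}{Z_\beta(a)}\right|\le
\begin{cases}
C\sqrt n/r^{3/2},&\beta=2,\\
Cn/r,&\beta=1,4.
\end{cases}
\end{align*}
\end{corollary}
\begin{proof}
For $\beta=2$, Andr\'eief's identity gives $Q_\Sigma(x_1<y)=Z_2(y)/Z_2(a)$. For $\beta=1,4$, the identities of de Bruijn~\cite{deBruijn} give $\tilde Q_\Sigma(x_1<y)=Z_\beta(y)/Z_\beta(a)$. The bounds follow from Theorems~\ref{th:main} and \ref{th:gas}.
\end{proof}

\section{Conclusion}
We approximated the joint distribution of the eigenvalues of a singular beta-Wishart matrix by an explicit product density, for $\beta=1,2,4$, every covariance matrix and $n\le\eps_0r$. The error in total variation is at most $C\sqrt n/r^{3/2}$. For an ordinary beta-ensemble it is at most $Cn/r$. In this range, these results answer the approximation problem posed in \cite{SH}.

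The constants $\eps_0$ and $C$ were not evaluated, and no numerical study was carried out. Corollary~\ref{cor:F} controls the hypergeometric function in mean and up to its normalizing constant, not pointwise. Larger values of $n/r$, which include covariance matrices with separated sample eigenvalues, are not covered. The formula makes sense for every $\beta>0$, but Lemma~\ref{lem:apriori} uses Gaussian vectors over $\mathbb F_\beta$. Its validity for other values of $\beta$ remains open.

\section*{Appendix. Proof of Lemma~\ref{lem:smooth}}
Let $\Lambda$ be the diagonal matrix of the $\lambda_i$, and let $Z$ have rows $g_i^*$. Put $G=Z^*\Lambda Z$ and $\Gamma=Z^*\Lambda^2Z$.

We first show that $\E\|\Gamma^{-1}\|^2\le1$. The expectation is a convex, symmetric and decreasing function of the weights $\lambda_i^2\in[0,1]$. These weights dominate a convex combination of zero-one vectors with $N=\lfloor r\rfloor$ ones. So it suffices to consider $\Gamma=\sum_{i\le N}g_ig_i^*$. In that case, each diagonal entry of $\Gamma^{-1}$ is distributed as $\beta/\chi^2_{\beta(N-n+1)}$. Hence $\E\|\Gamma^{-1}\|^2\le\E(\tr\Gamma^{-1})^2\le Cn^2/r^2\le1$.

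Fix $B\in S^\beta(n)$ and consider the vector field $Y(Z)=\Lambda Z\Gamma^{-1}B/2$. The derivative of $G$ along $Y$ is $B$. Let $|\cdot|$ be the Euclidean norm. Then $|Y|^2\le n\|B\|^2\|\Gamma^{-1}\|$. The derivative of $Y$ in a direction $V$ is
\begin{align*}
\frac12\Lambda V\Gamma^{-1}B-\frac12\Lambda Z\Gamma^{-1}\{(\Lambda V)^*\Lambda Z+(\Lambda Z)^*\Lambda V\}\Gamma^{-1}B .
\end{align*}
Its norm is at most $(3/2)\|B\|\|\Gamma^{-1}\||\Lambda V|$. Summing over an orthonormal basis gives $|\nabla Y|^2\le Cnr\|B\|^2\|\Gamma^{-1}\|^2$. The Gaussian divergence of $Y$ has second moment at most $\beta\E|Y|^2+\E|\nabla Y|^2\le Cr^2\|B\|^2$. Integration by parts therefore gives
\begin{align*}
|\E\,\partial_B\phi(G)|\le Cr\|B\|\|\phi\|_\infty
\end{align*}
for every smooth compactly supported function $\phi$. To justify the integration by parts, replace $\Gamma^{-1}$ by $(\Gamma+tI_n)^{-1}$, for which the same bounds hold, and let $t\downarrow0$.

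Applying this inequality to the translates of $\phi$ along $B$, we obtain $\TV(G,G+B)\le Cr\|B\|$. We take $B=\sqrt{\delta r}\,M$ and use $\E\|M\|\le C\sqrt n$. This gives $\TV(H,H_0)\le Cr^2\sqrt\delta=Cr^{-3}$.

Finally, for a unit vector $u\in\mathbb F_\beta^n$, we have $u^*H_0u=r^{-1}\sum_i\lambda_i(|u^*g_i|^2-1)$. Bernstein's inequality gives $\Pr(|u^*H_0u|\ge a/2)\le2e^{-cr}$. A $1/4$-net of the unit sphere with at most $9^{\beta n}$ points then gives $\Pr(\|H_0\|\ge a)\le2\cdot9^{\beta n}e^{-cr}\le Cr^{-3}$. The bound for $H$ follows from the first part. \qed

\end{document}
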